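# Distributed Learning with Strategic Users: A Random Stepsize Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Akbay and Zhang for stochastic gradient descent with strategic users (SGD-SU). Once the users' actions are fixed, an SGD-SU update is a gradient step with zero-mean noise, and its length is proportional to the number of cooperators. Convergence therefore reduces to one inequality for this number. The result is a half-page proof from the reporting model, covering the entire original range of stepsizes. The printed bound needs two amendments: its noise term lacks a stepsize factor, and its constant changes when the bias bound is below a threshold of order $1/K$ for $K$ users. A scalar example shows that the bound is false without either amendment.

## 1 Introduction

Federated learning relies on users who keep their data and report gradients to a fusion center (FC). A self-interested user may report noise instead. Akbay and Zhang [1] model this situation by repeated games in which the FC pays rewards according to an adaptive zero-determinant strategy [2]. Their main result [1, Theorem 1] states that, for an $L$-smooth objective and a stepsize $0<\beta\le 1/(L(1+H_T))$,

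$$
\mathbb E\left[\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\right]\le \frac{LE_T}{K(1-H_T)}+\frac{2(F(\theta_1)-F_{\inf})}{\beta T(1-H_T)}. \tag{1}
$$

Here $H_T$ bounds the relative bias of the gradient estimator, and $E_T$ measures the noise in the reports.

**Challenges and Contributions.** The analysis in [1] describes the games by a perturbed Markov chain, splits the estimator into bias and noise, and computes the mean square error of the noise. The last step is delicate. Each report is drawn from a mixture, so its variance contains a term that grows with the gradient, and this term is missing from [1, Lemma 2]. General theorems on biased SGD can absorb it, but they impose their own restrictions on the stepsize.

We center each report at its mean *given the user's action*. The bias and the mixture term then become a single scalar multiplying the stepsize. The rest is the classical argument of smoothness and telescoping [3, 4]. No lemma of [1], perturbation analysis, or general SGD theorem is used. For the bias bound that comes directly from the assumptions, the key step is just $S^2\le(1+H_T)S$ for $0\le S\le 1+H_T$.

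Inequality (1) is false as literally stated (Section 4), so we prove an amended form. It implies (1) whenever $\beta\le1$ and $H_T\ge 1/(2K-1)$, and it gives a corrected bound in all remaining cases.

Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Strategic Users and Their Reports

The FC minimizes $F:\mathbb R^n\to\mathbb R$ with the help of $K$ users, starting from a fixed point $\theta_1$. Write $m_t:=\nabla F(\theta_t)$.

**Stage Game: Actions and Reports.** In iteration $t$, user $k$ cooperates ($b_{k,t}=1$) or defects ($b_{k,t}=0$), and sends a report $Y_{k,t}$. A cooperator sends a fresh mini-batch gradient with added privacy noise. A defector sends fresh zero-mean noise.

Let $\mathcal F_t$ be generated by the reports before iteration $t$, and let $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $b_{1,t},\dots,b_{K,t}$. Given $\mathcal G_t$, the reports are independent, with

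$$
\mathbb E[Y_{k,t}\mid\mathcal G_t]=b_{k,t}m_t,\qquad \operatorname{cov}[Y_{k,t}\mid\mathcal G_t]=b_{k,t}\Sigma_t+(1-b_{k,t})\Xi_t, \tag{2}
$$

where $\Sigma_t$ and $\Xi_t$ are $\mathcal F_t$-measurable.

**Repeated Games.** Each user plays a separate game with the FC, using a memory-one strategy $\mathbf q\in[0,1]^4$. We need only two features of these games.

First, the FC has a deterministic *designed* cooperation probability $\lambda_t\le 1$. In the notation of [1], $\lambda_t=\Lambda_1\Omega^{t-1}\mathbf q^\top$.

Second, the actions $b_{1,t},\dots,b_{K,t}$ are independent given $\mathcal F_t$. Indeed, fixing the past reports fixes the iterates, the classifier's labels and the FC's adaptive strategies. Since the games are initialized and randomized independently, the likelihood of the hidden actions is then a product with one factor per user.

The *actual* cooperation probabilities, their average, and the relative bias are

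$$
\rho_{k,t}:=\mathbb E_t[b_{k,t}],\qquad \rho_t:=\frac1K\sum_{k=1}^K\rho_{k,t},\qquad \zeta_t:=\frac{\rho_t}{\lambda_t}-1 .
$$

## 3 SGD-SU as Gradient Descent with a Random Stepsize

With a fixed stepsize $\beta$, the SGD-SU update is

$$
\theta_{t+1}=\theta_t-\beta\,\widehat m_t,\qquad \widehat m_t:=\frac1{K\lambda_t}\sum_{k=1}^K Y_{k,t}. \tag{3}
$$

### 3.1 Gradient Estimation Given the User Actions

Write

$$
\widehat m_t=S_tm_t+U_t,\qquad S_t:=\frac1{K\lambda_t}\sum_{k=1}^K b_{k,t},\qquad U_t:=\frac1{K\lambda_t}\sum_{k=1}^K(Y_{k,t}-b_{k,t}m_t). \tag{4}
$$

The scalar $S_t$ is $\mathcal G_t$-measurable, and $\mathbb E_t[S_t]=1+\zeta_t$. Let $E_T$ be any constant such that, almost surely,¹

$$
\frac{\rho_t\operatorname{tr}\Sigma_t+(1-\rho_t)\operatorname{tr}\Xi_t}{\lambda_t^2}\le E_T\qquad\text{for all } t\le T. \tag{5}
$$

By (2), the summands of $U_t$ are independent and centered given $\mathcal G_t$. Their variances add, so

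$$
\mathbb E[U_t\mid\mathcal G_t]=0,\qquad \mathbb E_t\|U_t\|^2\le E_T/K. \tag{6}
$$

¹ The left side of (5) equals $\lambda_t^{-1}\left[(1+\zeta_t)\operatorname{tr}(\Sigma_t-\Xi_t)+\lambda_t^{-1}\operatorname{tr}\Xi_t\right]$. Replacing $\zeta_t$ by $H_T$ gives the formula for $E_T$ in [1, (18)]. That formula must be read as a bound uniform in $t$, with $-H_T$ in place of $H_T$ when $\operatorname{tr}\Xi_t>\operatorname{tr}\Sigma_t$.

### 3.2 Convergence Results

Our hypotheses are Assumptions 2 and 3 of [1], with $H_T$ as in [1, (16)]. We omit the condition $\zeta_t\neq0$ printed there, which always fails at $t=1$.

**Assumption 1.** *For all $t\le T$, we have $\lambda_t>1/2$ and $|\zeta_t|\le H_T$ almost surely, where $H_T<1$ is a constant.*

**Assumption 2.** *The gradient of $F$ is $L$-Lipschitz, and $F\ge F_{\inf}$ on a set containing the iterates.*

Denote the largest designed odds of defection by

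$$
u:=\max_{t\le T}\frac{1-\lambda_t}{\lambda_t}\in[0,1).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\beta\le 1/(L(1+H_T))$. If $H_T\ge u/(2K-1)$, then*

$$
\mathbb E\left[\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\right]\le \frac{\beta LE_T}{K(1-H_T)}+\frac{2(F(\theta_1)-F_{\inf})}{\beta T(1-H_T)}. \tag{7}
$$

*Otherwise, (7) holds with $1-u/K$ in place of $1-H_T$.*

The constant $H_T$ is specified in [1] only as some bound on the bias that is less than 1. Since $u/(2K-1)<1$, it can always be chosen so that the first case applies. With the $K=50$ users in the experiments of [1], the threshold is below $1/99$.

Appendix B derives (7) from (4), (6) and the scalar inequality

$$
\mathbb E_t\left[2S_t-\frac{S_t^2}{1+H_T}\right]\ge 1-H_T. \tag{8}
$$

If $0\le S_t\le1+H_T$, then (8) is immediate: the bracket is at least $S_t$, whose mean is at least $1-H_T$. This already settles two cases of interest.

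**Remark 1.** *We always have $0\le S_t\le1/\lambda_t\le1+u$. The resulting bound $\zeta_t\le u$ is how the condition $\lambda_t>1/2$ keeps the bias below 1. For any $H_T\ge u$, inequality (8) therefore needs only the mean of $S_t$. In this range, (7) holds even if the users' actions are correlated.*

**Remark 2.** *Suppose that the bound $\mathbb E_t\|\widehat m_t-\mathbb E_t\widehat m_t\|^2\le E_T/K$ asserted in [1, (18)] is taken as a hypothesis. Then (7) holds for every $H_T$, with no threshold. To see this, use $S_t:=1+\zeta_t\le 1+H_T$ and $U_t:=\widehat m_t-\mathbb E_t\widehat m_t$ in (4). Then (6) holds with $\mathcal F_t$ in place of $\mathcal G_t$.*

Theorem 1 relies on neither remark. In general, (8) follows from the variance of a sum of independent indicators.

## 4 Examples

We now show that both amendments to (1) are needed. Let $n=1$, and let every sample have loss $F(\theta)=L\theta^2/2$, with $F_{\inf}=0$. Let the privacy noise and the defectors' noise be standard Gaussian.

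Take $\mathbf q=[\lambda\ \lambda\ \lambda\ \lambda]$ with $1/2<\lambda\le1$. The case $\lambda=0.9$ is one of the strategies tested in [1]. The users cooperate independently with probability $\lambda$, whatever the FC does. Hence $\lambda_t=\lambda$ and $\zeta_t=0$, and we may take $E_T=\lambda^{-2}$ and any $H_T=H\in(0,1)$. Set $\beta=1/(L(1+H))$.

**Proposition 1.** *In this example, the following hold for every $K\geq 1$.*

*(i) If $L<(1-H)/(2(1+H)^2)$, then (1) fails for $\theta_1=0$ and $T=2$.*

*(ii) If $L=1$ and $0<H\le u/(2K+1)$, then both (1) and (7) fail for some $T$ and $\theta_1$.*

Part (i) shows that the factor $\beta$ cannot be dropped. Part (ii) shows that the threshold $u/(2K-1)$ in Theorem 1 cannot be lowered to $u/(2K+1)$. In this example the conditional variance of $\widehat m_t$ is $(E_T+um_t^2)/K$, whereas [1, Lemma 2] gives $E_T/K$.

## 5 Future Directions

In our proof, the reward mechanism affects convergence only through the number of cooperators. Like [1, Theorem 1], our result takes the bias bound $H_T$ as given. The separate expansion of $\zeta_t$ in [1, Theorem 2] rests on a first-order Taylor approximation, and we neither use nor reprove it. A bound on $\zeta_t$ that avoids this approximation would make (7) explicit in the accuracy of the classifier.

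## Appendix A: Related Work

**Biased SGD.** The shortest earlier route we know to a bound like (7) is that of Ajalloeian and Stich [5, Lemmas 2 and 3]. Suppose the estimator has relative bias at most $H_T$ and variance at most $M\|\mathbb E_t\widehat m_t\|^2+E_T/K$. Their argument gives (7), with the better denominator $1-H_T^2$, for $\beta\le1/(L(1+M))$. The conclusion of Remark 2 thus follows from their case $M=0$.

To apply their result to the reporting model, one must first compute the variance of the mixture and put it in the required form. This gives $M=(u+H_T)/(K(1-H_T))$, which leaves part of the stepsize range uncovered whenever $M>H_T$. Our proof skips this intermediate noise model and covers the whole range. For $H_T\ge u$, it also needs no variance calculation for the actions.

The general results [4, Theorem 4.8] and [6, Theorem 3] bound the first and second moments separately. With only $|\zeta_t|\le H_T$ available, they allow stepsizes of at most $(1-H_T)/(L(1+H_T)^2)$.

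**Ingredients.** The individual tools are known. Smoothness followed by telescoping is the argument of [3, 4]. Bounding a second moment by a first, as in Remark 1, is the idea behind the conditions on biased compressors in [7]. Moments of independent participation indicators appear in [6, 8], and random multiplicative stepsize factors are studied in [9]. Quadratics with multiplicative noise are standard test cases; see, for example, [10, Section 9.5]. Our contribution is the reduction of SGD-SU to (8), the resulting threshold, and the corrections to (1).

**Strategic agents.** Later work considers agents who choose their mini-batch sizes [11] or manipulate their gradients [12], under different incentive mechanisms.

## Appendix B: Proof of Theorem 1

Write $H=H_T$.

**Descent.** Integrating the Lipschitz gradient along a segment gives $F(x+h)\le F(x)+\nabla F(x)^\top h+\frac L2\|h\|^2$. Take $x=\theta_t$ and $h=-\beta(S_tm_t+U_t)$. By (6), the terms linear in $U_t$ vanish on conditioning on $\mathcal G_t$. Since $L\beta\le1/(1+H)$,

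$$
\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\frac\beta2\,\mathbb E_t\left[2S_t-\frac{S_t^2}{1+H}\right]\|m_t\|^2+\frac{L\beta^2E_T}{2K}. \tag{9}
$$

**The scalar inequality.** Let $a:=\mathbb E_tS_t=1+\zeta_t$. By independence of the actions and concavity of $x(1-x)$,

$$
\operatorname{Var}_t S_t=\frac{\sum_k\rho_{k,t}(1-\rho_{k,t})}{K^2\lambda_t^2}\le\frac{a(1/\lambda_t-a)}{K}\le a\,\frac{u+H}{K}.
$$

The condition $H\ge u/(2K-1)$ says exactly that $(u+H)/K\le2H$. In that case,

$$
\mathbb E_t\left[2S_t-\frac{S_t^2}{1+H}\right]\ge2a-\frac{a^2+2Ha}{1+H}=\frac{1-\zeta_t^2}{1+H}\ge1-H,
$$

which is (8).

Otherwise, put $d:=(u+H)/K-2H>0$. The same calculation loses at most $da/(1+H)\le d$, leaving the lower bound $1-H-d\ge1-u/K$.

**Summation.** Let $D$ be $1-H$ in the first case and $1-u/K$ in the second. Inequality (9) and $F\ge F_{\inf}$ show inductively that $F(\theta_t)$ and $\|m_t\|^2$ are integrable. Taking expectations and summing over $t$ gives

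$$
\frac{\beta D}{2}\sum_{t=1}^T\mathbb E\|m_t\|^2\le F(\theta_1)-F_{\inf}+\frac{TL\beta^2E_T}{2K}.
$$

Dividing by $\beta DT/2$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

Here $m_t=L\theta_t$, so (3) and (4) give

$$
(1+H)\,m_{t+1}=(1+H-S_t)\,m_t-U_t .
$$

The variables $m_t$, $S_t$ and $U_t$ are independent. The mean and variance of $S_t$ are $1$ and $u/K$, and those of $U_t$ are $0$ and $E_T/K$. Therefore

$$
\mathbb E\,m_{t+1}^2=r\,\mathbb E\,m_t^2+\frac{E_T}{K(1+H)^2},\qquad r:=\frac{H^2+u/K}{(1+H)^2}<1. \tag{10}
$$

**(i)** For $\theta_1=0$ and $T=2$, the left side of (1) is $E_T/(2K(1+H)^2)$. The right side is $LE_T/(K(1-H))$, which is smaller by the choice of $L$.

**(ii)** Since $H<1/K$, we have $2H+H^2<H(2K+1)/K\le u/K$. Hence

$$
1-r=\frac{1+2H-u/K}{(1+H)^2}<\frac{1-H}{1+H},
$$

and we can fix $T$ with $\sum_{t=1}^Tr^{t-1}>(1+H)/(1-H)$.

Multiply (1) or (7) by $T$. By (10), the left side is at least $\theta_1^2\sum_{t=1}^Tr^{t-1}$. The right side equals $\theta_1^2(1+H)/(1-H)$ plus a term independent of $\theta_1$. Both inequalities therefore fail for large $|\theta_1|$. ∎
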